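# WaveQuant: Near-Optimal KV Cache Quantization in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization reduces the memory occupied by the key-value (KV) cache of a language model. PolarQuant stores a Gaussian vector in $\mathbb R^d$ with expected relative squared error $\varepsilon$, using its norm and $O(d\log(1/\varepsilon))$ bits. Optimal sphere coverings need only $\frac d2\log(1/\varepsilon)+O(\log d)$ bits, but their codebooks have exponential size. This work introduces WaveQuant, which trades encoding time against bits and has a polynomial-size description and a polynomial-time decoder. With encoding time $2^{O(S)}$, it guarantees relative squared error $\varepsilon$ for every vector using

$$\tfrac d2\log(1/\varepsilon)+(d/S^2)^{1/3+\delta}\operatorname{polylog}d$$

bits, for any fixed $\delta>0$ and $\operatorname{polylog}d\le S\le\sqrt d$. With encoding time $2^{\widetilde O(\sqrt d)}$, it matches Rogers' covering bound to within one bit for every fixed $\varepsilon$. The main tool is a recursive transformation that releases hashed bits along a moving front.

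## 1 Introduction

An autoregressive Transformer keeps a key and a value for each past token. For long contexts these vectors dominate its memory use, so they are often quantized. Han, Kacham, Karbasi, Mirrokni and Zandieh [1] quantize the angles of a recursive polar representation. Their Theorem 1 gives expected relative squared error $\varepsilon$ for $x\sim\mathcal N(0,I_d)$, using $O(\log(1/\varepsilon))$ bits per coordinate in addition to the norm. The optimal leading term is $\frac d2\log(1/\varepsilon)$ bits in total. We call any further bits the *redundancy*.

One family of methods rotates the vector and quantizes each coordinate separately. EDEN and TurboQuant [2, 3] have error about $\frac{\sqrt3\pi}{2}4^{-b}$ at $b$ bits per coordinate when $b$ is large. DASHQuant [4] obtains this constant with one randomized Hadamard transform. The redundancy of these methods is linear in $d$.

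A second family searches a codebook. Block quantizers [5, 6] treat groups of coordinates separately. At a fixed rate, exhaustive search of $2^S$ codewords per block leaves redundancy of order $d\log S/S$. Trellis codes [7, 8] and sparse regression codes [9] add structure that permits longer blocks.

A third family comes from channel polarization [10]. Polar codes and polar lattices attain the leading term in polynomial time [11, 12]. For finite alphabets, large random kernels bring the redundancy down to $d^{1/2+\delta}$; see [13] for channel coding and [14] for lossy compression.

At the other extreme, the random coverings of Rogers [15], improved by about one bit by Dumer [16], have redundancy $O(\log d)$. Storing them and searching them directly takes exponential space and time. We study how small the redundancy can be when the encoder has subexponential time.

### 1.1 Contributions

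**A trade-off between time and bits.** For $0<\beta\le1/2$, Theorem 1 gives redundancy $d^{(1-2\beta)/3+\delta}$ in encoding time $2^{O(d^\beta)}$. At $\beta=1/4$ this is $d^{1/6+\delta}$, compared with about $d^{3/4}$ for block search in the same time. The error bound holds for every input.

**The covering bound in subexponential time.** Theorem 2 uses at most $\log d+\log\log d+1$ bits more than a lower bound valid for all worst-case quantizers. Its encoder takes time $2^{O(\sqrt d\log^6d)}$.

**Recursive wavefront transformation.** Our encoder loses $O(\log d)$ bits in each of a sequence of rounds. One level of the transformation multiplies the dimension by nearly $r^3$ and the number of rounds by about $2r$.

Several ingredients are borrowed. Saving bits by fixing linear forms to public values comes from polar source coding [11], and recursive random kernels from [13, 14]. Staggered blocks occur in universal polar codes [17], and diagonal schedules in parallel computing [18]. We also use Gallager's representation of codewords by uniform digits [19] and Newman's method of fixing public randomness [20]. The central step is Lemma 3, which shows that dependent stages can overlap although the decoder does not know when each stage ends.

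## 2 Preliminaries

Logarithms are in base two, and $y_{1:k}$ denotes a prefix. As in [1], $d$ is a power of two, and we take it sufficiently large. We assume $2^{-\log^2d}\le\varepsilon<1$. Let $\lambda$ be the least power of two with $\lambda\ge\log^3d$.

Distances between probability laws are total variation distances. The *surprise* of $y$ under a law $p$ is $-\log p(y)$. Running times count bit operations, real arithmetic, and evaluations of elementary functions, of the normal distribution function $\Phi$, and of $\Phi^{-1}$.

### 2.1 Random Preconditioning and Binary Digits

**Fact 1** ([21]). A cap of angular radius $\theta$ on $\mathbb S^{d-1}$ has normalized measure

$$\operatorname{cap}(\theta)=(1+o(1))\frac{\sin^{d-1}\theta}{\sqrt{2\pi d}\,\cos\theta},$$

uniformly on compact subsets of $(0,\pi/2)$.

Put $\theta_\varepsilon=\arcsin\sqrt\varepsilon$. If unit vectors $x,v$ make an angle at most $\theta_\varepsilon$, then

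$$\|x-\sqrt{1-\varepsilon}\,v\|^2\le\varepsilon.\tag{1}$$

Conversely, the unit vectors within distance $\sqrt\varepsilon$ of any point lie in a cap of radius $\theta_\varepsilon$. Every worst-case quantizer therefore needs at least

$$B_{\rm vol}=\log\frac1{\operatorname{cap}(\theta_\varepsilon)}$$

bits. For fixed $\varepsilon$, this is $\frac d2\log(1/\varepsilon)+\frac12\log d+O(1)$.

A uniformly random rotation and an independent $\chi_d$ scale turn any unit vector into $x\sim\mathcal N(0,I_d)$. For such an $x$, define an ideal codeword

$$g=\sqrt\alpha\,x+\sqrt{\varepsilon_0}\,e,\qquad \varepsilon_0=\varepsilon(1-2/d)^2,\quad\alpha=1-\varepsilon_0,$$

where $e\sim\mathcal N(0,I_d)$ is independent of $x$. Let $m=\lceil\frac12\log(1/\varepsilon)+20\log d\rceil\le\lambda$. Let $u_i\in\mathbb F_2^m$ consist of the first $m$ binary digits of $\Phi(g_i)$. Applying $\Phi^{-1}$ to the midpoints of the corresponding dyadic intervals gives a vector $\hat g(u)$.

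Write $P$ for the law of $(x,u)$. The pairs $(x_i,u_i)$ are i.i.d., and $u$ is uniform.

**Lemma 1.** With $P$-probability $\Omega(d^{-3/2})$, both of the following hold:

$$\angle(x,\hat g(u))\le\theta_\varepsilon-\sqrt\varepsilon/d,\qquad md+\log P(u\mid x)\le\tfrac d2\log(1/\varepsilon)+3\log d.$$

The proof is in Appendix A. Our task is thus to sample $u$ and describe it in about $md+\log P(u\mid x)$ bits.

### 2.2 Random Linear Hashing

**Fact 2.** Let $y\sim p$ on $\mathbb F_2^w$, and let $H$ be an independent uniform invertible matrix. Fix $0\le k\le w$ and $a>0$. Let $A=-\log p(y)$, and let $J(k)$ be the surprise of $(Hy)_{1:k}$ given $H$.

**(a)** The distance of $(Hy)_{1:k}$ from uniform, averaged over $H$, is at most $\Pr[A<k+2a]+2^{-a}$.

**(b)** With probability at least $1-2^{1-a}$,

$$J(k)\le k+a\quad\text{and}\quad 2^{-J(k)}-2^{-A}\le2^{a-k}.$$

These inequalities imply $|J(k)-\min(k,A)|\le a+1$.

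*Proof.* Two distinct words have equal hashed prefixes with probability at most $2^{-k}$. Part (a) is the leftover hash lemma [22], applied after deleting the atoms of mass greater than $2^{-k-2a}$. In (b), prefixes of probability below $2^{-k-a}$ have total mass at most $2^{-a}$. The second inequality is Markov's inequality for the mass of the other words sharing the prefix of $y$. ∎

Call a law on $\mathbb F_2^w$ *$c$-tame* if there are subspaces $V\subseteq V'$ with $\dim(V'/V)\le c$ such that the law is invariant under translation by $V$ and is supported on a coset of $V'$. It is stored using bases and a table of at most $2^c$ probabilities. Uniform laws and point masses are $0$-tame, and every law on $c$ bits is $c$-tame.

**Fact 3.** Tameness parameters add under products. A $c$-tame law $p$ remains $c$-tame under a linear map, under conditioning on linear equations, and under conditioning on a set of values of $p(y)$. These operations, sampling, and finding a most likely point take time $2^{O(c)}\operatorname{poly}(w)$.

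Indeed, in the three cases one maps both subspaces, intersects both with a kernel, or leaves both unchanged. The table is updated by Gaussian elimination for each entry.

## 3 WaveQuant

Section 3.1 defines the transformation, and Section 3.2 analyzes the distribution of its output. Section 3.3 gives the quantizer and its guarantees.

### 3.1 Recursive Wavefront Transformation

Fix a power of two $r\ge\lambda^2$ and an integer $s\ge\lambda^2r$. Put $\ell=r^3/\lambda^2$, which is a multiple of $r$.

**Definition 1 (Stream).** A *stream* on $n$ coordinates with $R$ rounds consists of:

- public randomness $\omega$;
- an invertible linear map, determined by $\omega$, from $u\in\mathbb F_2^{nm}$ to packets $z_1,\dots,z_R$ of fixed lengths;
- an encoder that computes an $s$-tame law $q_\tau$ for $z_\tau$ from $(\omega,x,z_1,\dots,z_{\tau-1})$.

Draw $\omega$ and $x\sim\mathcal N(0,I_n)$ independently, and then draw the packets from these laws. This defines a law $Q$ for $(\omega,x,u)$. Put $\iota_\tau=-\log q_\tau(z_\tau)$, with $\iota_\tau=0$ outside $1\le\tau\le R$. The stream has *error $\eta$* if:

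1. $Q$ is within $\eta$ of the *ideal law*, under which $\omega$ is independent of $(x,u)\sim P$.
2. There are constants $a_\tau$ such that, with $Q$-probability at least $1-\eta$,

$$\sum_{\tau=\tau_0+1}^{\tau_0+r}(\iota_\tau-\iota_{\tau-1}-a_\tau)^2\le16s^2\quad\text{for all }\tau_0\in\mathbb Z.\tag{2}$$

Each round will save about $\iota_\tau$ bits. Condition (2) allows these savings to drift over time, but large unforeseen changes must be infrequent.

**Definition 2 (Wavefront transformation).** Take $\ell$ independent copies of a stream with $R$ rounds, and delay copy $i$ by $i\bmod r$ rounds. Put $L=R+r$ and $R'=2rL$.

For $1\le j\le L$, concatenate the packets now occurring in round $j$ into a word $y_j$, of length $w_j$. Choose independent uniform invertible matrices $H_j$ and add them to the public randomness. Given integers $\mu_1,\dots,\mu_L$, set

$$K_j^*(\tau)=\mu_j+(\tau-jr)s,\qquad K_j(\tau)=\min\{w_j,\max\{0,K_j^*(\tau)\}\}.$$

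For $1\le\tau<R'$, the first $\tau$ new packets together contain the first $K_j(\tau)$ bits of every $H_jy_j$. Packet $R'$ contains all remaining bits.

Roughly, the bits of $H_jy_j$ are random up to the surprise of $y_j$ and determined after that point. We will choose the $\mu_j$ so that the words reach these points in order.

### 3.2 Distribution of the Packets

The recursion starts from a stream on nearly $s^2$ coordinates.

**Lemma 2.** Let $n\le d$ be a power of two with $5\lambda^2\sqrt n\le s$. There is a stream on $n$ coordinates with three rounds, error $d^{O(1)}2^{-\lambda}$, and encoding time $2^{O(s)}$. Its first packet is uniform, its second has at most $s$ bits, and its third is a function of $(\omega,x,z_1,z_2)$.

The proof is in Appendix B.

**Lemma 3.** Suppose the stream in Definition 2 has $n$ coordinates and error $\eta$. For suitable $\mu_j$, the transformation gives a stream on $\ell n$ coordinates with $2r(R+r)$ rounds and error

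$$(Rr)^{O(1)}(\ell\eta+2^{-\lambda}).$$

Its encoder runs each old encoder through its rounds at most once. In each new round, it also performs $O(1)$ operations on $\ell s$-tame laws.

*Proof.* Let $Q^*$ be the law under which the copies follow $Q$ independently and the $H_j$ are independent of them. Let $p_j$ be the law of $y_j$ given the inputs, the old public randomness, and $y_1,\dots,y_{j-1}$. It is a product of at most $\ell$ old packet laws, so it is $\ell s$-tame. Put

$$A_j=-\log p_j(y_j),\qquad I_j=\min(A_j,w_j),\qquad A_0=I_0=\mu_0=0.$$

**Step 1: choosing the schedule.** Let $\xi_{i,j}$ be the value of $\iota_\tau-\iota_{\tau-1}-a_\tau$ for copy $i$ at $\tau=j-(i\bmod r)$. Replace it by zero if that copy violates (2). If no copy violates (2), then $A_j-A_{j-1}$ is a constant plus $\sum_i\xi_{i,j}$.

For fixed $j$, the $\xi_{i,j}$ are independent and bounded in absolute value by $4s$. Each delay occurs $\ell/r$ times, so (2) gives

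$$\sum_i\mathbb E\,\xi_{i,j}^2\le16s^2\ell/r=16r^2s^2/\lambda^2.$$

By Bernstein's inequality and $r\ge\lambda^2$, the sum differs from its mean by more than $rs/8$ with probability $e^{-\Omega(\lambda^2)}$.

Thus $A_j-A_{j-1}$ concentrates around a deterministic center. Let $\mu_j$ be the sum of the first $j$ centers, rounded to the nearest integer, and define

$$t_j=jr+(I_j-\mu_j)/s.$$

Since $\Pr[A_j>w_j+\lambda]\le2^{-\lambda}$, we have

$$t_0=0,\qquad \tfrac34r\le t_j-t_{j-1}\le\tfrac54r\quad(1\le j\le L)\tag{3}$$

except with probability $\ell\eta+O(L)2^{-\lambda}$. The definitions also give

$$K_j^*(\tau)=I_j+(\tau-t_j)s.\tag{4}$$

**Step 2: the new encoder.** The first packet is uniform. After it, word 1 becomes *active*. While word $j$ is active, the encoder has fixed $y_1,\dots,y_{j-1}$, and it obtains $p_j$ from the old encoders. It generates a packet as follows.

- Bits of earlier words take their determined values.
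- Bits of later words are independent and uniform.
- The at most $s$ new bits of $H_jy_j$ follow $p_j$, conditioned on the prefix already released.

This law is $s$-tame. After the round, the encoder checks whether some value of $y_j$ has conditional probability at least $1-2^{-\lambda}$ given its released prefix. If so, it *commits* to that value and activates the next word. After the last commitment, all bits are determined.

If the encoder meets a prefix of probability zero, or reaches round $R'$ with a word still active, it draws all remaining bits uniformly. Call the resulting law $Q'$. The claim about the encoder's work follows from this description.

**Step 3: commitments occur on time.** Work under $Q^*$, with every $p_j$ computed from the true earlier words. Put $c_0=1$. Let $c_j$ be the first round strictly between $c_{j-1}$ and $R'$ in which the commitment test for word $j$ succeeds, or $\infty$ if there is none.

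Let $\mathcal G$ be the event that (3) holds and that, for every $j$ and $1\le\tau<R'$:

- Fact 2(b) holds for $y_j$ with $k=K_j(\tau)$ and $a=\lambda$;
- no value other than $y_j$ passes the commitment test at this prefix.

The last condition fails with probability at most $2^{-\lambda}$ for each pair $(j,\tau)$. Hence

$$\gamma:=Q^*(\mathcal G^c)\le\ell\eta+O(LR')2^{-\lambda}.$$

Assume $\mathcal G$ and let $t_j+1\le\tau<R'$. By (4), either the whole word has been released or $K_j(\tau)\ge A_j+2\lambda$. In the latter case, Fact 2(b) bounds the mass of all competitors by $2^{-\lambda}p_j(y_j)$. The test succeeds in both cases. Induction using (3) gives

$$c_j\le t_j+2<R'.$$

Together with (3) and (4), this shows that

$$\tau\le c_{j-1}\quad\Longrightarrow\quad K_j(\tau)=0\ \text{ or }\ K_j(\tau)\le I_j-2\lambda.\tag{5}$$

At commitment, the true word has conditional probability at least $1/2$. The first inequality of Fact 2(b) therefore gives

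$$K_j(c_j)\ge I_j-\lambda-1.\tag{6}$$

**Step 4: $Q'$ is close to $Q^*$.** The encoder never uses the bits of a word before that word becomes active. So $Q'$ can also be generated one word at a time: draw $k_j=K_j(c_{j-1})$ uniform bits, extend them according to $p_j$, and commit.

Couple this procedure with $Q^*$. While the earlier words agree, couple the two prefixes of length $k_j$ optimally. If they agree, extend both using the true word. The coupling succeeds unless some prefix disagrees or $\mathcal G$ fails.

Under $Q^*$, the pair $(p_j,k_j)$ is independent of $H_j$. By Fact 2(a) and (5), the first prefix disagreement occurs at word $j$ with probability at most

$$Q^*[c_{j-1}<\infty,\ k_j>0,\ A_j<k_j+2\lambda]+2^{-\lambda}\le\gamma+2^{-\lambda}.$$

Thus $Q'$ is within $\gamma+L(\gamma+2^{-\lambda})$ of $Q^*$, which is within $\ell\eta$ of the ideal law.

**Step 5: the new stream satisfies (2).** By Step 4, it suffices to check (2) on $\mathcal G$. On this event the new encoder commits to $y_j$ in round $c_j$. Let $\iota'_\tau$ be its surprises, and put $\varphi_j(\tau)=\min(K_j(\tau),I_j)$.

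For $2\le\tau<R'$, compare the contribution of word $j$ to $\iota'_\tau$ with $\varphi_j(\tau)-\varphi_j(\tau-1)$.

- For a word not yet active, they are equal by (5).
- For the active word, they differ by at most $2\lambda+2$, by Fact 2(b).
- For a committed word, the contribution is zero. By (4) and (6), the increment of $\varphi_j$ is at most $\lambda+1$, and it vanishes unless $|\tau-t_j|<1$. By (3), at most one word has such a nonzero increment.

Consequently,

$$\Big|\iota'_\tau-\sum_j\big(\varphi_j(\tau)-\varphi_j(\tau-1)\big)\Big|\le4\lambda.$$

Since $0\le I_j\le w_j$, equation (4) gives

$$\varphi_j(\tau)=I_j+s\min(\tau-t_j,0)+\max(-K_j^*(\tau),0).$$

The last term is deterministic. Define the nondecreasing function

$$F(\tau)=\sum_j\min\{1,\max\{0,\tau-t_j\}\}.$$

Then there are constants $b_\tau$ with

$$|\iota'_\tau-b_\tau+sF(\tau)|\le4\lambda.$$

This extends to $\tau\le1$ and $\tau\ge R'$, where both $\iota'_\tau$ and $F(\tau)$ are constant on $\mathcal G$.

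By (3), an interval of length $r+1$ contains at most two of the $t_j$. Hence $F$ increases by at most 2 over any $r$ rounds. With $a'_\tau=b_\tau-b_{\tau-1}$, any $r$ consecutive values of $\iota'_\tau-\iota'_{\tau-1}-a'_\tau$ have Euclidean norm at most $2s+8\lambda\sqrt r\le4s$. This is (2). ∎

### 3.3 WaveQuant Algorithm and Main Theorem

The quantizer uses a fixed table of polynomially many *trials*. A trial contains a rotation $\Pi$, a scale $\rho$, and the randomness of streams covering the $d$ coordinates. It also contains the random choices of the packet coder in Lemma 4 (Appendix C), which describes a $w$-bit packet $z\sim q$ in $w+\log q(z)+O(\log d)$ bits.

**Algorithm 1: WaveQuant**

*Quant$(x)$*

1. Store $\|x\|$, and stop if it is zero. Round $x/\|x\|$ to the grid $(\sqrt\varepsilon/d^2)\mathbb Z^d$ and normalize, obtaining $\bar x$.
2. For each trial, run the streams on $\rho\Pi\bar x$, generating and describing the packets with the packet coder. Recover $u$ from the packets.
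3. Select a trial whose description fits the bit budget and for which $\angle(\Pi\bar x,\hat g(u))\le\theta_\varepsilon-\sqrt\varepsilon/d$.
4. Output its index and its description, padded to a fixed length.

*DeQuant*

1. Recover the packets and invert the linear maps to obtain $u$.
2. Output $x'=\|x\|\sqrt{1-\varepsilon}\;\Pi^\top\hat g(u)/\|\hat g(u)\|$.

**Theorem 1.** For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $d$ be a sufficiently large power of two, let $2^{-\log^2d}\le\varepsilon<1$, and let $\log^Cd\le S\le\sqrt d$. There is a table of size $\operatorname{poly}(d)$ with which Algorithm 1 uses at most

$$\frac d2\log\frac1\varepsilon+\Big(\frac d{S^2}\Big)^{1/3+\delta}\log^Cd$$

bits in addition to the norm, and satisfies

$$\|x-x'\|^2\le\varepsilon\|x\|^2\qquad\text{for every }x\in\mathbb R^d.$$

Encoding is deterministic and takes time $2^{O(S)}$. Decoding takes time $O(d^2\log^4d)$.

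When the stream of Lemma 2 covers the whole vector, searching its second packet gives a sharper bound.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. For every sufficiently large power of two $d$, there is a quantizer with the error guarantee, polynomial table size and decoding time of Theorem 1 that uses at most

$$B_{\rm vol}+\log d+\log\log d+1$$

bits in addition to the norm. Encoding is deterministic and takes time $2^{O(\sqrt d\log^6d)}$.

The proofs are in Appendices C and D. Han et al. observe that a net gives a worst-case guarantee at the price of an exponentially large stored codebook. Both theorems give that guarantee with polynomial storage. The covering constructed for Theorem 2 has density at most $(1+o(1))d\ln d$, as in Rogers' bound.

## 4 KV Cache Quantization with WaveQuant

The same table serves every key and value in a cache. With $\varepsilon=4^{-b}$, each vector occupies $bd$ bits, its norm, and the redundancy above. No block has its own scale or zero point. If $k'$ is the reconstruction of a key $k$, then every query $q$ satisfies

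$$|\langle q,k\rangle-\langle q,k'\rangle|\le2^{-b}\|q\|\,\|k\|.$$

This remains true when later keys and queries depend on earlier quantization errors, as they do during generation.

### 4.1 Limitations

These results are asymptotic, and we report no experiments. The encoder takes superpolynomial time throughout the stated range, so it is much slower than PolarQuant. The logarithmic factors make the bounds uninformative at current head dimensions. The table is obtained by the probabilistic method, and we give no explicit construction of it.

## 5 Conclusion

WaveQuant replaces the unspecified constant in the PolarQuant theorem by the optimal one, and replaces its Gaussian expectation by a bound for every vector. In encoding time $2^{O(S)}$, the remaining redundancy is $(d/S^2)^{1/3+\delta}$ up to logarithmic factors. In time $2^{\widetilde O(\sqrt d)}$, it has the optimal order $\log d$. We do not know whether this trade-off between time and bits is optimal.

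## Appendix A. Proof of Lemma 1

Split $e$ into its scalar component $e_\parallel$ along $x$ and its orthogonal part $e_\perp$. The three events

$$d-1\le\|x\|^2\le d,\qquad0\le e_\parallel\le d^{-1/2},\qquad d-2\le\|e_\perp\|^2\le d-1$$

are independent, and each has probability $\Omega(d^{-1/2})$. On their intersection, the angle between $x$ and $g$ is acute and has squared tangent at most $\varepsilon_0/\alpha$. Hence

$$\angle(x,g)\le\arcsin\sqrt{\varepsilon_0}\le\theta_\varepsilon-2\sqrt\varepsilon/d.$$

On the same event,

$$\|g\|^2-\|e\|^2=\alpha(\|x\|^2-\|e\|^2)+2\sqrt{\alpha\varepsilon_0}\,\|x\|e_\parallel=O(1).$$

The logarithm of the density of $g$ given $x$, relative to $\mathcal N(0,I_d)$, is

$$D=\frac d2\log\frac1{\varepsilon_0}+\frac1{2\ln2}\Big(\|g\|^2-\frac{\|g-\sqrt\alpha x\|^2}{\varepsilon_0}\Big).\tag{7}$$

It therefore equals $\frac d2\log(1/\varepsilon)+O(1)$ on this event.

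Put $D'=md+\log P(u\mid x)$. Weighting by $2^{-D}$ makes $x$ and $g$ independent, so $\mathbb E\,2^{D'-D}=1$. Thus $D'\le D+2\log d$ except with probability $d^{-2}$.

Finally, $\|g\|_\infty\le3\sqrt{\ln d}$ except with probability $O(d^{-3})$. The normal density is at least $d^{-8}/3$ on $[-4\sqrt{\ln d},4\sqrt{\ln d}]$. So, under this bound on $g$, the interval represented by each $u_i$ has length at most $3\sqrt\varepsilon\,d^{-12}$. As $\|g\|^2=d+O(1)$, this gives $\angle(g,\hat g(u))\le\sqrt\varepsilon/d$. Subtracting the two exceptional probabilities from $\Omega(d^{-3/2})$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Let $\sigma=\lambda^2\sqrt n$ and $h=\mathbb E\min\{-\log P(u_1\mid x_1),3\lambda\}\le m$. The surprise of one coordinate exceeds $3\lambda$ with probability at most $2^{m-3\lambda}\le2^{-2\lambda}$. By Hoeffding's inequality, for each $k\le n$,

$$|-\log P(u_{1:k}\mid x_{1:k})-kh|\le\sigma\tag{8}$$

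except with probability $2^{-\lambda}$. Define

$$f_k=\max\{0,\lfloor kh-2\sigma\rfloor\},\qquad f'_k=\min\{km,\lceil kh+2\sigma\rceil\}.$$

Then $f'_k-f_k\le4\sigma+2\le s$ and $2f_k\le f_{2k}\le f'_{2k}\le2f'_k$.

For $k=1,2,4,\dots,n$, we construct a stream of the required form with packet lengths $f_k$, $f'_k-f_k$ and $km-f'_k$. Let $\eta_k$ be its distance from the ideal law. For $k=1$, the second packet is $u_1$, drawn from $P(\cdot\mid x_1)$, and $\eta_1=0$.

Take two independent streams on $k$ coordinates, with joint law $Q$. Let $y$ concatenate their second packets. Let $p$ be its law given $\omega$, $x$ and the first packets. Then

$$A:=-\log p(y)=-\log Q(u\mid\omega,x)-2f_k.$$

The event $Q(u\mid\omega,x)<2^{-\lambda}P(u\mid x)$ has $Q$-probability at most $2^{-\lambda}$. The event $Q(u\mid\omega,x)>2^\lambda P(u\mid x)$ has ideal probability at most $2^{-\lambda}$. Combining these facts with (8) gives

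$$|A+2f_k-2kh|\le\sigma+\lambda\tag{9}$$

except with $Q$-probability $O(\eta_k+2^{-\lambda})$.

Apply a fresh uniform invertible matrix $H$ to $y$. Cut $Hy$ into three parts, at positions $k_1=f_{2k}-2f_k$ and $k_2=f'_{2k}-2f_k$.

If $k_1>0$, then (9) implies $A\ge k_1+2\lambda$. By Fact 2(a), the first part is uniform up to average error $O(\eta_k+2^{-\lambda})$. If the third part is nonempty, then (9) implies $A\le k_2-2\lambda$. By Fact 2(b), $y$ is the unique most likely word given the first two parts, except with probability $O(\eta_k+2^{-\lambda})$.

The new packets are as follows.

1. The first consists of the old first packets and the first part of $Hy$. It is drawn uniformly.
2. The second is the middle part of $Hy$. It is drawn from its conditional law.
3. The third consists of all remaining bits. They are determined by taking the most likely $y$ and applying the old encoders.

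Use fixed defaults after conditioning on a null event. Coupling gives $\eta_{2k}=O(\eta_k+2^{-\lambda})$, so $\eta_n\le d^{O(1)}2^{-\lambda}$. Each of the fewer than $2n$ nodes handles a table of at most $2^{2s}$ entries, which gives the time bound.

For the final stream, $\iota_1=f_n$ and $\iota_3=0$. Also $0\le\iota_2\le s+\lambda\le2s$ except with probability $2^{-\lambda}$. Thus (2) holds with $a_1=f_n$, $a_2=-f_n$, and all other $a_\tau$ equal to zero. ∎

## Appendix C. Proof of Theorem 1

We first describe the packet coder.

**Lemma 4.** Suppose the encoder knows an $s$-tame law $q$ on $w\le d^2$ bits, and the decoder knows only $w$. Using public randomness, the encoder can generate $z$ with law within $O(d^{-3})$ of $q$, counting aborts as errors. It describes $z$ by a self-delimiting message of at most

$$w+\log q(z)+O(\log d)$$

bits. Encoding takes time $2^{O(s)}\operatorname{poly}(d)$, and decoding is one binary matrix-vector product.

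*Proof.* Partition the support into classes according to $\kappa=\lfloor-\log q(z)\rfloor$. Draw a class with its probability under $q$, and let $q_\kappa$ be the conditional law. Abort if $\kappa>w+3\log d$ or if the class has probability below $d^{-5}$. This happens with probability $O(d^{-3})$. Otherwise, every atom of $q_\kappa$ has mass at most $d^52^{-\kappa}$.

Put $k=\max(0,\kappa-11\log d)\le w$. Let $H$ be a public uniform invertible matrix and $v$ a public uniform word. Draw $z$ from $q_\kappa$ conditioned on $(Hz)_{1:k}=v_{1:k}$, aborting if this is impossible. By Fact 2(a), the resulting law is within $d^{-3}$ of $q_\kappa$.

Send $k$ in $2\log d+1$ bits, followed by the last $w-k$ bits of $Hz$. The decoder supplies $v_{1:k}$ and applies $H^{-1}$. The length bound follows from the definition of $\kappa$, and the time bound from Fact 3. ∎

**Parameters.** Let $r$ be the least power of two for which $\ell=r^3/\lambda^2\ge(8\lambda^2)^{1/\delta}$. Then

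$$r\ge\lambda^2,\qquad \ell=\log^{O(1/\delta)}d,\qquad(2r)^3=8\lambda^2\ell\le\ell^{1+\delta}.$$

Put $s=\lfloor S/\ell\rfloor$. If $C$ is large enough, then $s\ge\lambda^2r$. Let $n_0$ be the largest power of two at most $s^2/(25\lambda^4)$, and let $T$ be the largest integer with $n_0\ell^T\le d$.

Start with Lemma 2 on $n_0$ coordinates and apply Lemma 3 $T$ times. The round counts satisfy $R_0=3$ and $R_{i+1}+2r\le2r(R_i+2r)$. Fewer than $\ell$ independent copies of the last stream partition the $d$ coordinates. Run these copies one after another. Their total number of rounds is

$$M\le\ell(2r+3)(2r)^T\le\ell(2r+3)(d/n_0)^{(1+\delta)/3}\le(d/S^2)^{(1+\delta)/3}\log^{O(1/\delta)}d.$$

In particular, $M\le d$. Their joint law $Q$ is within $d^{O(\log d)}2^{-\lambda}\le d^{-3}$ of the ideal law.

Each node of the recursion is run at most once. By Fact 3, the total time is $2^{O(\ell s)}\operatorname{poly}(d)=2^{O(S)}$.

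**One trial.** Fix $\bar x$ and draw a trial at random, with $\Pi$ uniform and $\rho\sim\chi_d$. The stream input $x=\rho\Pi\bar x$ is standard Gaussian and independent of $\omega$. Apply Lemma 4 with fresh randomness in each round. The law of $(\omega,x,u)$ is then within $O(d^{-2})$ of the ideal law. The total message length is at most

$$md+\log Q(u\mid\omega,x)+O(M\log d).$$

Under the ideal law, $Q(u\mid\omega,x)\le d^2P(u\mid x)$ except with probability $d^{-2}$. By Lemma 1, with probability $\Omega(d^{-3/2})$ the trial passes the angle test and has length at most

$$\tfrac d2\log(1/\varepsilon)+O(M\log d).$$

Take this as the bit budget.

**All inputs.** There are at most $(3d^2/\sqrt\varepsilon)^d=\exp(O(d\log^2d))$ possible vectors $\bar x$. For each of them, $d^3$ independent trials all fail with probability $\exp(-\Omega(d^{3/2}))$. Hence some table of $d^3$ trials works for every $\bar x$. Fix such a table, including the encoder's random choices and the inverse matrices.

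The trial index costs $3\log d$ bits. Rounding to $\bar x$ changes the input direction by an angle at most $\sqrt\varepsilon/d$. So the decoded direction is within $\theta_\varepsilon$ of the original input, and (1) gives the error bound. Decoding takes $O((md)^2)=O(d^2\log^4d)$ operations. The bound on $M$ gives the stated number of bits when $C$ is large enough. ∎

## Appendix D. Proof of Theorem 2

Constants in this appendix may depend on $\varepsilon$. Use Lemma 2 with $n=d$, $r=\lambda^2$ and $s=\lceil5\lambda^2\sqrt d\rceil$. Write $f$ for the length of the first packet and $\eta=d^{-\omega(1)}$ for the error.

Put $\zeta=1/(d\ln d)$ and $\theta=\theta_\varepsilon-\zeta$. By Fact 1, $\operatorname{cap}(\theta)=(1-o(1))2^{-B_{\rm vol}}$.

**Good words.** For a constant $C_0$ to be chosen, let $D_0=\frac d2\log(1/\varepsilon)-C_0\log d$. Call $u$ *good* for $(\omega,x)$ if

$$\angle(x,\hat g(u))\le\theta,\qquad 2^{md}P(u\mid x)\ge2^{D_0},\qquad Q(u\mid\omega,x)\ge\tfrac12P(u\mid x).$$

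We claim that a uniform $u$, independent of $(\omega,x)$, is good with probability at least $(1-o(1))\operatorname{cap}(\theta)$.

Generate $u$ from a standard Gaussian $g$ independent of $x$. Condition on $\angle(x,g)\le\theta-d^{-2}$, an event of probability $(1-o(1))\operatorname{cap}(\theta)$. This changes neither the marginal law of $x$ nor that of $g$. With conditional probability $1-o(1)$:

- both norms are within $\sqrt{\log d}$ of $\sqrt d$;
- $\|g\|_\infty\le3\sqrt{\ln d}$;
- $\angle(x,g)\ge\theta-(\log d)/d$, by Fact 1.

The expression in parentheses in (7) then equals

$$\frac{-\alpha(\|x\|-\|g\|)^2+2\sqrt\alpha\,\|x\|\|g\|\big(\cos\angle(x,g)-\sqrt\alpha\big)}{\varepsilon_0}=O(\log d).$$

As in Appendix A, the box represented by $u$ has diameter at most $d^{-11}$. On this box the angle varies by less than $d^{-2}$, and $D$ varies by less than one. The quantity $2^{md}P(u\mid x)$ is an average of $2^D$ over the box. So the first two conditions hold for a suitable $C_0$.

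The probability that the second condition holds and the third fails is at most $2^{-D_0}$ times the ideal probability of that event. It is therefore at most $2^{1-D_0}\eta=o(\operatorname{cap}(\theta))$. This proves the claim.

**A small code.** For a value $v$ of the first packet, let $\Gamma(v)$ be the set of good words with $z_1=v$. For uniform $v$, the claim gives

$$\mathbb E|\Gamma(v)|\ge(1-o(1))2^{md-f}\operatorname{cap}(\theta).$$

Each member of $\Gamma(v)$ has $Q$-probability at least $2^{f+D_0-md-1}$ given $(\omega,x,z_1)$. Hence $|\Gamma(v)|\le2^{md-f-D_0+1}$ always.

Set $B_0=\lfloor D_0-\log d-1\rfloor$ and $k=md-f-B_0$. Then $2^{-k}|\Gamma(v)|\le1/d$. In particular $k>0$, since $\Gamma(v)$ is sometimes nonempty.

Take a uniform invertible $H$ and a uniform $v'\in\mathbb F_2^k$. Consider the code

$$\{u:\ z_1=v,\ \ (H(z_2,z_3))_{1:k}=v'\}.$$

It has $2^{B_0}$ words, indexed by the last $B_0$ bits of $H(z_2,z_3)$. A given member of $\Gamma(v)$ belongs to it with probability $2^{-k}$, and two distinct members both belong with probability at most $2^{-2k}$. By inclusion–exclusion, the code contains a good word with probability at least

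$$(1-1/d)\,2^{-k}\,\mathbb E|\Gamma(v)|\ge(1-o(1))2^{B_0}\operatorname{cap}(\theta).$$

The encoder enumerates the at most $2^s$ values of $z_2$, computes $z_3$ by Lemma 2, and checks code membership and the angle. Every good word has positive $Q$-probability, so every good codeword is examined. This takes time $2^{O(s)}$.

**The covering.** Round unit inputs to the grid $(\zeta/\sqrt d)\mathbb Z^d$. This changes their direction by an angle at most $\zeta$. By volume comparison, at most $O(1/\zeta)^d=\exp((1+o(1))d\ln d)$ grid points occur.

Take $N$ independent small codes, each with its own rotation and scale. For a fixed grid point, they all fail with probability at most

$$\exp\big(-(1-o(1))N2^{B_0}\operatorname{cap}(\theta)\big).$$

A union bound gives a table that succeeds on every grid point, with

$$N2^{B_0}=(1+o(1))\,d\ln d\cdot2^{B_{\rm vol}}.$$

Since $B_{\rm vol}-B_0=O(\log d)$, we have $N=\operatorname{poly}(d)$. The table therefore has polynomial size, and searching all $N$ codes takes time $2^{O(\sqrt d\log^6d)}$.

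The code and the word within it are specified by $\lceil\log(N2^{B_0})\rceil$ bits. For large $d$ this is at most $B_{\rm vol}+\log d+\log\log d+1$. The decoder inverts the two binary linear maps and the rotation. Its output direction is within $\theta+\zeta=\theta_\varepsilon$ of the input, and (1) completes the proof. ∎
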